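\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mQ}{\mathsf{Q}}
\newcommand{\mX}{\mathsf{X}}
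\newcommand{\mY}{\mathsf{Y}}
\newcommand{\mZ}{\mathsf{Z}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vp}{\mathsf{p}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\trsp}{\mathsf{T}}
\newcommand{\quo}{\mathbin{\mathrm{quo}}}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Restrict}{\textnormal{\texttt{Restrict}}}
\newcommand{\Graph}{\textnormal{\texttt{Graph}}}

\title{Structured linear systems and nullspaces:\\
a short proof of the deterministic cost bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Khichane and Neiger recently proved that, for an $m\times n$ Toeplitz-like,
  Vandermonde-like, or Cauchy-like matrix given by generators of length
  $\alpha$, one can solve a linear system and find a nullspace basis
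  deterministically in $\tilde O(\alpha^{\omega-1}(m+n))$ field operations.
  The field is arbitrary, the points defining the last two structures are
  pairwise distinct, and $\omega>2$ is an exponent for matrix multiplication.
  Their proof combines vector M-Pad\'e approximation, a polynomial kernel
  computation, and a refined algorithm for simultaneous M-Pad\'e approximation.
  We give a short proof of the same theorem, in the same cost model, with the
  same logarithmic factors and the same bound $\alpha+1$ on the length of the
  nullspace generators. It treats the three structures together and repeats a
  single operation, which is to impose one scalar polynomial equation by
  classical Hermite-Pad\'e approximation. This operation builds the graph of
  the matrix from those of its $\alpha$ elementary summands, and then extracts
  the nullspace and a system solution from this graph.
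\end{abstract}

\noindent\textbf{Key words.}
displacement rank, linear systems, nullspace, Hermite-Pad\'e approximation,
deterministic algorithms

\smallskip
\noindent\textbf{MSC codes.} 68W30, 15B05, 68Q25

\section{Introduction}
\label{sec:intro}

Many matrices that arise from polynomial computations are determined by far
fewer parameters than they have entries. One then hopes to do linear algebra
with them in a time governed by the number of parameters. This article is about
achieving this without randomization for matrices of low displacement rank.

\paragraph{The displacement structure.}
Let $\K$ be a field and let $\phi$ be an invertible linear operator on
$\K^{m\times n}$. A \emph{generator of length $\alpha$} for
$\mA\in\K^{m\times n}$ is a pair
$(\mG,\mH)\in\K^{m\times\alpha}\times\K^{n\times\alpha}$ with
$\phi(\mA)=\mG\mH^\trsp$. This representation goes back to Kailath, Kung, and
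Morf \cite{KKM79}; a general account is in \cite{Pan01}. Three classical choices
of $\phi$, recalled in Section~\ref{sec:operators}, give the Toeplitz-like,
Vandermonde-like, and Cauchy-like structures.

\paragraph{Problem and context.}
We consider the next two problems, with no assumption on the shape or the rank
of $\mA$. Costs count arithmetic operations and zero tests in $\K$. They involve
an exponent $\omega>2$ for matrix multiplication and a time function
$\M(\cdot)$ for polynomial multiplication; $\tilde O(\cdot)$ omits logarithmic
factors.

\begin{problem}[Linear system]
  \label{pbm:system}
  Given a generator for $\mA$ and a vector $\vv\in\K^m$, find $\vu\in\K^n$ with
  $\mA\vu=\vv$, or report that there is none.
\end{problem}

\begin{problem}[Nullspace]
  \label{pbm:nullspace}
  Given a generator for $\mA$, find the rank of $\mA$ and a generator for a
  matrix whose columns are a basis of $\{\vu\in\K^n \mid \mA\vu=0\}$.
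\end{problem}

\paragraph{Earlier structured solvers.}
The divide and conquer method of Morf \cite{Morf80} and of Bitmead and Anderson
\cite{BA80} needs nonzero leading principal minors, a condition that Kaltofen
removed by random preconditioning \cite{Kaltofen94}. This line of work led to
Las Vegas algorithms for Problem~\ref{pbm:system} with cost
$\tilde O(\alpha^{\omega-1}(m+n))$ \cite{BJS08,BJMS17}. For Toeplitz matrices
proper, Pad\'e approximation had long provided a deterministic alternative
\cite{BGY80}.

Khichane and Neiger \cite{KN26} reached the above cost deterministically, for
both problems and the three structures. Theirs is the only proof of this result
that we know of. It has three stages. The first computes the Popov basis of a
vector M-Pad\'e problem. The second applies a modular inverse of this basis, or
of its reversal, using the kernel algorithm of \cite{ZLS12}. The third solves a
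simultaneous M-Pad\'e problem, for which the algorithm of Rosenkilde and
Storjohann \cite{RS16,RS21} is reworked to save a logarithmic factor and to
return a weak Popov form.

\paragraph{Main result.}
Our contribution is a simpler proof of \cite[Thm.\,1.1]{KN26}, which reads as
follows.

\begin{theorem}[Khichane and Neiger]
  \label{thm:main}
  Let $\phi$ be the Toeplitz-like, Vandermonde-like, or Cauchy-like operator,
  with pairwise distinct points in the last two cases, and let the input
  generator have length $1\le\alpha\le\min(m,n)$. In the cost model of
  Section~\ref{sec:notation}, Problems~\ref{pbm:system}
  and~\ref{pbm:nullspace} can be solved deterministically in
  \[
    O\bigl(\alpha^{\omega-1}(\M(m)\log(m)+\M(n)\log(n))\bigr)
  \]
  operations in $\K$. The generator returned for the nullspace basis has length
  at most $\alpha+1$. Its operator is Toeplitz-like in the first two cases and
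  Vandermonde-like in the third.
\end{theorem}

Beyond textbook facts, the proof cites one result: fast Hermite-Pad\'e
approximation for a single equation modulo a power of $x$ \cite{ZL12,JNV20},
stated as Theorem~\ref{thm:hp} below. This result does not involve displacement
generators, and it is also among the tools used in \cite[App.\,A]{KN26}. We need
none of the three stages above, and we do not track pivots or normal forms.

\paragraph{Overview of the approach.}
When vectors are read as polynomials, multiplication by $\mA$ becomes a sum of
$\alpha$ maps $T_1+\cdots+T_\alpha$, followed by a reduction modulo a fixed
polynomial. Each $T_j$ consists of two multiplications and one Euclidean
division. We compute the \emph{graph} of this sum, represented by a $\K$-basis
made of a few chains $\mathsf b,x\mathsf b,x^2\mathsf b,\ldots$ of polynomial
vectors.

The proof rests on one observation. If a space is given by $\ell$ chains, then
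the subspace defined by one nontrivial polynomial equation is given by at most
$\ell-1$ chains, and Hermite-Pad\'e approximation finds them. A Euclidean
division is one equation in three polynomials, so the graph of $T_j$ needs at
most $2$ chains. To add two maps given by their graphs, one imposes the single
equation saying that their arguments agree. Since
\[
  (k+1)+(k'+1)-1=(k+k')+1,
\]
a sum of $k$ of the maps needs at most $k+1$ chains, and a balanced tree of
additions gives the whole graph. Finally, the nullspace is obtained by adding
one unknown and one equation, which leaves at most $\alpha+1$ chains. Each of
them gives one column of the output generator.

The closest earlier idea is that of Rosenkilde and Storjohann
\cite[Sec.\,5]{RS16}, also used in \cite{RS21} and \cite[App.\,A]{KN26}. They
intersect the solution sets of Pad\'e problems along a binary tree, and our
addition step is essentially their intersection step. They keep only the common
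denominator, since the list of all numerators is too large. What we add is to
run the tree on unconstrained divisions and to carry \emph{one weighted sum} of
their results. This is small enough to store, and it is all that $\mA$ depends
on, so no reduction to simultaneous approximation is needed. The other
ingredients are known. Chains are the classical description of Toeplitz kernels
\cite{HR84} and of Hermite-Pad\'e approximants \cite{BL94}. The polynomial form
of $\mA$, the use of a constant unknown for the right-hand side, and the passage
from chains to generators are as in \cite[Sec.\,3.3, 4.4, and 5.5]{KN26}; we
prove them where they are used.

\paragraph{Outline.}
Section~\ref{sec:notation} fixes the cost model, and Section~\ref{sec:matvec}
gives the polynomial form of $\mA$. Section~\ref{sec:chains} shows how to impose
one equation on a space given by chains. Section~\ref{sec:main} deduces
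Theorem~\ref{thm:main}.

\section{Notation}
\label{sec:notation}

We write $\K[x]_{<e}$ for the polynomials of degree less than $e$, so that
$\K[x]_{<0}=\{0\}$. For $\vt=(t_1,\ldots,t_\ell)$, we set
$\K[x]_{<\vt}=\K[x]_{<t_1}\times\cdots\times\K[x]_{<t_\ell}$ and
$|\vt|=t_1+\cdots+t_\ell$. Tuples of polynomials are column vectors, and
$\mB_{*j}$ is the $j$th column of a matrix $\mB$. The quotient and remainder of
$p$ by $N$ are $p\quo N$ and $p\rem N$.

The cost model is that of \cite[Sec.\,2]{KN26}. We fix $2<\omega\le3$ and
$\M(\cdot)$ such that two polynomials of degree less than $e$ can be multiplied
in $\M(e)$ operations, and two $k\times k$ matrices of such polynomials in
$O(k^\omega\M(e))$ operations. We assume that $\M(e)/e$ is nondecreasing and
that $\M(ke)\in O(k^{\omega-1}\M(e))$. Hence constant factors in the argument of
$\M$ can be ignored, and for positive integers $k$ and $e$,
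\begin{equation}
  \label{eq:superlinear}
  k^\omega\M(\lceil e/k\rceil)\le k^{\omega-1}\M(e+k).
\end{equation}
In cost bounds, $\log$ means $\max(1,\log_2)$. Evaluation and interpolation in
degree at most $e$ at $O(e)$ points, and the product of $e$ linear factors, cost
$O(\M(e)\log(e))$ \cite[Chap.\,10]{GG13}.

Throughout, $d=m+n$. Since $d\le2\max(m,n)$, it suffices to prove
Theorem~\ref{thm:main} with the cost bound $O(\alpha^{\omega-1}\M(d)\log(d))$.

\section{Structured matrices as maps on polynomials}
\label{sec:matvec}

We first define the three operators, and then express the product by $\mA$ in
terms of Euclidean divisions.

\subsection{The three displacement operators}
\label{sec:operators}

Let $\mZ_k$ be the $k\times k$ matrix with ones on the subdiagonal and zeros
elsewhere. The operators are given in the following table, where in each line
all the points that appear are pairwise distinct elements of $\K$.
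\[
  \begin{array}{llll}
    \text{structure} & \mX & \mY & \phi(\mA)\\ \hline
    \text{Toeplitz-like} & \mZ_m & \mZ_n & \mA-\mX\mA\mY^\trsp\\
    \text{Vandermonde-like} & \diag(x_1,\ldots,x_m) & \mZ_n & \mA-\mX\mA\mY^\trsp\\
    \text{Cauchy-like} & \diag(x_1,\ldots,x_m) & \diag(y_1,\ldots,y_n) & \mX\mA-\mA\mY
  \end{array}
\]
For $p\in\K[x]$, let $[p]_\mX\in\K^m$ be the vector of the first $m$
coefficients of $p$ in the Toeplitz-like case, and $(p(x_1),\ldots,p(x_m))$
otherwise. Accordingly, let $M=x^m$ or $M=\prod_i(x-x_i)$, so that $[p]_\mX=0$
if and only if $M$ divides $p$. Likewise, let $[p]_\mY\in\K^n$ be
$(p(y_1),\ldots,p(y_n))$ in the Cauchy-like case, and the vector of the first
$n$ coefficients otherwise. These maps identify $\K[x]_{<m}$ with $\K^m$ and
$\K[x]_{<n}$ with $\K^n$, at a cost of $O(\M(d)\log(d))$ in either direction.
They satisfy
\begin{equation}
  \label{eq:shift}
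  [xp]_\mX=\mX[p]_\mX \quad\text{and}\quad [xp]_\mY=\mY[p]_\mY
  \qquad\text{for all } p\in\K[x].
\end{equation}

\subsection{Polynomial form of the matrix-vector product}

Let $N=x^{n-1}$ in the first two cases, and $N=\prod_k(x-y_k)$ in the
Cauchy-like case.

\begin{lemma}
  \label{lem:polyform}
  Given a generator $(\mG,\mH)$ of length $\alpha$ for $\mA$, one can compute
  $M$, $N$, and polynomials $g_j\in\K[x]_{<m}$ and $h_j\in\K[x]_{<n}$ for
  $1\le j\le\alpha$, in $O(\alpha\M(d)\log(d))$ operations, such that
  \[
    \mA[u]_\mY=\Bigl[\sum_{j=1}^{\alpha}g_j\,c_j(u)\Bigr]_\mX
    \qquad\text{for all } u\in\K[x]_{<n}.
  \]
  Here $c_j(u)=(h_ju)\quo N$ in the first two cases and $c_j(u)=(h_ju)\rem N$
  in the Cauchy-like case.
\end{lemma}

Note that, in all cases, both the quotient and the remainder of $h_ju$ by $N$
have degree less than $n$.

\begin{proof}
  In the first two cases, iterating $\mA=\mG\mH^\trsp+\mX\mA\mZ_n^\trsp$ and
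  using $\mZ_n^n=0$ gives
  \[
    \mA=\sum_{j=1}^{\alpha}\sum_{k=0}^{n-1}
    \mX^k\mG_{*j}\,\mH_{*j}^\trsp(\mZ_n^\trsp)^k .
  \]
  Define $g_j$ by $[g_j]_\mX=\mG_{*j}$, and let
  $h_j=\sum_{i=1}^n\mH_{ij}x^{n-i}$. For $u=\sum_iu_ix^i$, the scalar
  $\mH_{*j}^\trsp(\mZ_n^\trsp)^k[u]_\mY=\sum_i\mH_{ij}u_{i-1+k}$ is the
  coefficient of $x^{n-1+k}$ in $h_ju$, hence that of $x^k$ in $c_j(u)$. Since
  $\mX^k\mG_{*j}=[x^kg_j]_\mX$ by \eqref{eq:shift}, the formula follows.

  In the Cauchy-like case, $\mA_{ik}=\sum_j\mG_{ij}\mH_{kj}/(x_i-y_k)$. Define
  $g_j$ and $h_j$ by their values $g_j(x_i)=\mG_{ij}/N(x_i)$ and
  $h_j(y_k)=N'(y_k)\mH_{kj}$. The polynomial $c_j(u)$ has degree less than $n$
  and takes the value $N'(y_k)\mH_{kj}u(y_k)$ at $y_k$, so partial fractions
  give
  \[
    \frac{c_j(u)}{N}=\sum_{k=1}^{n}\frac{\mH_{kj}\,u(y_k)}{x-y_k}.
  \]
  Evaluating at $x_i$, multiplying by $\mG_{ij}$, and summing over $j$ gives
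  the $i$th entry of the formula.

  In all cases, the computation consists of at most two products of linear
  factors and $O(\alpha)$ evaluations, entrywise scalings, and interpolations.
\end{proof}

\section{Imposing one polynomial equation}
\label{sec:chains}

This section presents the one subroutine of the solver. We recall the result on
Hermite-Pad\'e approximation that it calls, define the representation it works
on, and then describe it.

\subsection{Reduced bases of Hermite-Pad\'e approximants}

For $\vs\in\Z^\ell$, the $\vs$-degree of $\vp\in\K[x]^\ell$ is
$\deg_\vs(\vp)=\max_i(\deg(p_i)+s_i)$. Thus $\vp\in\K[x]_{<\vt}$ if and only if
$\deg_{-\vt}(\vp)<0$. Let $\mP\in\K[x]^{\ell\times\ell}$ be nonsingular, and let
$\delta_j=\deg_\vs(\mP_{*j})$. Then $\mP$ is called \emph{$\vs$-reduced} if the
coefficients of $x^{\delta_j-s_i}$ in the entries $\mP_{ij}$ form an invertible
matrix. In that case leading terms cannot cancel in a combination of the
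columns, which gives the predictable degree property
\cite[Thm.\,6.3-13]{Kailath80}:
\begin{equation}
  \label{eq:predictable}
  \deg_\vs(\mP\mu)=\max_j(\deg(\mu_j)+\delta_j)
  \qquad\text{for all }\mu\in\K[x]^\ell.
\end{equation}

The \emph{approximants} of a row $\vf\in\K[x]^{1\times\ell}$ at order $\sigma$
are the vectors $\vp\in\K[x]^\ell$ such that $\vf\vp=0\bmod x^\sigma$. They form
a free $\K[x]$-module of rank $\ell$, whose bases we write as the columns of
nonsingular matrices. The next result is due to Zhou and Labahn \cite{ZL12}; we
use the version of Jeannerod, Neiger, and Villard.

\begin{theorem}[{\cite[Thm.\,1.3, second item]{JNV20}}]
  \label{thm:hp}
  Let $\vf\in\K[x]^{1\times\ell}$ have degree less than $\sigma$, let
  $\vs\in\Z^\ell$, and let $\zeta=\sigma+\sum_i(\max(\vs)-s_i)$. If
  $\zeta\le\ell\sigma$, then an $\vs$-reduced basis of the approximants of
  $\vf$ at order $\sigma$ can be computed deterministically in
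  $O(\ell^{\omega-1}\M(\zeta+\ell)\log(\sigma))$ operations.
\end{theorem}

This is the one-equation case of the cited statement, after transposition. The
cost is given there as
$O(\ell^\omega\M(\lceil\zeta/\ell\rceil)\log(\sigma)
+\nu^\omega\M(\lceil\sigma/\nu\rceil)\log(\lceil\sigma/\nu\rceil))$
for some positive integer $\nu\le\ell$. By \eqref{eq:superlinear}, this is
within the bound above.

\subsection{Chain bases}

\begin{definition}
  Let $V$ be a $\K$-subspace of $\K[x]^\beta$. A \emph{chain basis} of $V$,
  \emph{with $\ell$ chains}, is a pair
  $(\mB,\vt)\in\K[x]^{\beta\times\ell}\times\Z_{>0}^\ell$ such that
  $\lambda\mapsto\mB\lambda$ is a bijection from $\K[x]_{<\vt}$ onto $V$.
  Equivalently, the vectors $x^k\mB_{*j}$ for $1\le j\le\ell$ and $0\le k<t_j$
  form a $\K$-basis of $V$.
\end{definition}

The zero space has the empty chain basis, and for $e>0$ the space $\K[x]_{<e}$
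has the chain basis $(1,e)$. Two constructions are immediate from the
definition.
\begin{itemize}
  \item \emph{Product.} Chain bases $(\mB,\vt)$ of $V$ and $(\mB',\vt')$ of
    $V'$ give the chain basis $(\diag(\mB,\mB'),(\vt,\vt'))$ of $V\times V'$.
    The numbers of chains add up.
  \item \emph{Image.} If multiplication by a polynomial matrix $\mC$ is
    injective on $V$, then $(\mC\mB,\vt)$ is a chain basis of $\mC V$. The
    number of chains is unchanged.
\end{itemize}

\subsection{Restricting a chain basis}

The third construction is Algorithm~\ref{algo:restrict}. We only need it for
vectors with at most four entries.

\begin{algorithm}[ht]
  \caption{$\Restrict(V,\va)$}
  \label{algo:restrict}
  \begin{algorithmic}[1]
    \Require a chain basis $(\mB,\vt)$ of $V$ and a row $\va$, as in
      Proposition~\ref{prop:restrict}.
    \Ensure a chain basis of $\{\vz\in V\mid\va\vz=0\}$.
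    \State $\mP\gets$ a $(-\vt)$-reduced basis of the approximants of
      $\vf=\va\mB$ at order $2d$
    \State $\mQ\gets$ the columns of $\mP$ that have negative $(-\vt)$-degree
    \State \Return $(\mB\mQ,\vt')$, where $t'_j=-\deg_{-\vt}(\mQ_{*j})$
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:restrict}
  Let $\beta\le4$, and let $V\subseteq(\K[x]_{<d})^\beta$ be given by a chain
  basis with $\ell$ chains. Let $\va\in\K[x]^{1\times\beta}$ have degree at
  most $d$, with $\va V\neq\{0\}$. Then $\Restrict(V,\va)$ returns a chain
  basis of $\{\vz\in V\mid\va\vz=0\}$ with at most $\ell-1$ chains, in
  $O(\ell^{\omega-1}\M(d)\log(d))$ operations.
\end{proposition}

\begin{proof}
  \emph{Correctness.}
  The matrix $\mB$ maps $\Lambda=\{\lambda\in\K[x]_{<\vt}\mid\vf\lambda=0\}$
  bijectively onto the sought space. For $\lambda\in\K[x]_{<\vt}$, the
  polynomial $\vf\lambda=\va(\mB\lambda)$ has degree less than $2d$, so it is
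  zero as soon as it is zero modulo $x^{2d}$. Hence $\Lambda$ is the set of
  approximants of negative $(-\vt)$-degree. Every approximant is $\mP\mu$ for a
  unique $\mu$. By \eqref{eq:predictable}, it lies in $\Lambda$ if and only if
  $\deg(\mu_j)<-\deg_{-\vt}(\mP_{*j})$ for all $j$; for the discarded columns,
  this means $\mu_j=0$. So $(\mQ,\vt')$ is a chain basis of $\Lambda$, and its
  image $(\mB\mQ,\vt')$ is a chain basis of the sought space. Moreover
  $\vf\mQ=0$, whereas $\vf\mP\ne0$ because $\vf\neq0$ and $\mP$ is nonsingular.
  Thus at least one column has been discarded.

  \emph{Cost of finding $\mP$.}
  The inclusion $V\subseteq(\K[x]_{<d})^\beta$ gives $\deg(\mB)<d$, $t_i\le d$
  for all $i$, and $\ell\le|\vt|=\dim V\le4d$. The row $\vf$ has degree less
  than $2d$ and costs $O(\ell\M(d))$. For $\sigma=2d$ and $\vs=-\vt$, we have
  \[
    \zeta=2d+\sum_i(t_i-\min(\vt))\le 2d+\min\bigl((\ell-1)d,\,4d\bigr)
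    \le\min(\ell\sigma,\,6d).
  \]
  So Theorem~\ref{thm:hp} applies, and yields $\mP$ within the announced cost.

  \emph{Cost of the product $\mB\mQ$.}
  We cut polynomials into slices of $e=\lceil d/\ell\rceil$ coefficients, as in
  the partial linearization of \cite{Storjohann06}. Row $i$ of $\mQ$ has degree
  less than $t_i$; cut it into $\lceil t_i/e\rceil$ rows of degree less than
  $e$. This gives a matrix $\bar\mQ$ with at most $\ell+|\vt|/e\le5\ell$ rows,
  such that $\mB\mQ=\mC\bar\mQ$, where $\mC$ has the columns $x^{ek}\mB_{*i}$
  for $0\le ek<t_i$. These columns are in $V$, so they have degree less than
  $d\le e\ell$. Cut each row of $\mC$ into $\ell$ rows of degree less than $e$,
  giving $\bar\mC$. Both $\bar\mC$ and $\bar\mQ$ have dimensions at most
  $5\ell$, so their product costs $O(\ell^\omega\M(e))$, which is in
  $O(\ell^{\omega-1}\M(d))$ by \eqref{eq:superlinear}. Shifting and adding its
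  rows gives $\mC\bar\mQ$ in $O(\ell^2e)\subseteq O(\ell d)$ further
  operations.
\end{proof}

\section{Systems and nullspaces from the graph}
\label{sec:main}

We now prove Theorem~\ref{thm:main}, for the three structures at once. With the
notation of Lemma~\ref{lem:polyform}, for a nonempty set
$I\subseteq\{1,\ldots,\alpha\}$, consider the $\K$-linear map $T_I$ and its
graph $\Gamma_I$:
\[
  T_I(u)=\sum_{j\in I}g_j\,c_j(u),
  \qquad
  \Gamma_I=\{(u,T_I(u))\mid u\in\K[x]_{<n}\}\subseteq(\K[x]_{<d})^2.
\]
We omit the subscript when $I=\{1,\ldots,\alpha\}$, so that
$\mA[u]_\mY=[T(u)]_\mX$. All spaces below are stored as chain bases. In every
call to \Restrict, the vectors have three or four entries of degree less than
$d$, and the row has degree at most $d$.

\subsection{Computing the graph}

\begin{proposition}
  \label{prop:graph}
  If $I$ has $k$ elements, Algorithm~\ref{algo:graph} returns a chain basis of
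  $\Gamma_I$ with at most $k+1$ chains, in $O(k^{\omega-1}\M(d)\log(d))$
  operations.
\end{proposition}

\begin{algorithm}[ht]
  \caption{$\Graph(I)$}
  \label{algo:graph}
  \begin{algorithmic}[1]
    \Require a nonempty set $I\subseteq\{1,\ldots,\alpha\}$, and the
      polynomials of Lemma~\ref{lem:polyform}.
    \Ensure a chain basis of $\Gamma_I$.
    \If{$I=\{j\}$}
      \State $W\gets\Restrict\bigl(\K[x]_{<n}\times\K[x]_{<n}\times
        \K[x]_{<\deg(N)},\ [\,h_j\;\;{-N}\;\;{-1}\,]\bigr)$
      \State \Return the image of $W$ by $(u,q,r)\mapsto(u,g_jq)$, or
        $(u,g_jr)$ if Cauchy-like
    \Else
      \State split $I$ into two parts $J$ and $J'$ whose sizes differ by at
        most one
      \State $W\gets\Restrict\bigl(\Graph(J)\times\Graph(J'),\
        [\,1\;\;0\;\;{-1}\;\;0\,]\bigr)$
      \State \Return the image of $W$ by $(u,w,u',w')\mapsto(u,w+w')$
    \EndIf
  \end{algorithmic}
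\end{algorithm}

\begin{proof}
  Suppose $I=\{j\}$. The product space has at most $3$ chains, and the row does
  not vanish on its element $(0,1,0)$. By Proposition~\ref{prop:restrict}, we
  get at most $2$ chains for $W$. The imposed equation is $h_ju=Nq+r$, so by
  uniqueness of Euclidean division,
  \[
    W=\{(u,\ (h_ju)\quo N,\ (h_ju)\rem N)\mid u\in\K[x]_{<n}\}.
  \]
  Suppose now $k>1$. By induction, $\Gamma_J\times\Gamma_{J'}$ is given by at
  most $k+2$ chains, and the row does not vanish on its element
  $(1,T_J(1),0,0)$. We thus get at most $k+1$ chains for $W$. The imposed
  equation is $u=u'$, so
  \[
    W=\{(u,\ T_J(u),\ u,\ T_{J'}(u))\mid u\in\K[x]_{<n}\}.
  \]
  In both cases, the final map is given by a polynomial matrix and sends $W$
  onto $\Gamma_I$. It is injective on $W$, since it keeps the entry $u$ that
  determines the others. This proves correctness and the bound on the number of
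  chains.

  Applying the final map costs $O(k\M(d))$, so the work outside the recursive
  calls is $O(k^{\omega-1}\M(d)\log(d))$. At depth $i$ there are at most $2^i$
  calls, on sets of size at most $2k/2^i$. The total is therefore
  $O\bigl(k^{\omega-1}\M(d)\log(d)\sum_{i\ge0}2^{(2-\omega)i}\bigr)$, and the
  series converges because $\omega>2$.
\end{proof}

\subsection{System solution, rank, and nullspace generator}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Use Lemma~\ref{lem:polyform} and Proposition~\ref{prop:graph} to compute a
  chain basis of $\Gamma$ with at most $\alpha+1$ chains. Compute also
  $v\in\K[x]_{<m}$ such that $[v]_\mX=\vv$. For $u\in\K[x]_{<n}$ and $c\in\K$,
  the polynomial $T(u)-cv$ has degree less than $m+n$, and therefore
  \begin{equation}
    \label{eq:final}
    \mA[u]_\mY=c\,\vv
    \quad\Longleftrightarrow\quad
    T(u)-Mq-cv=0\ \text{ for some } q\in\K[x]_{<n}.
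  \end{equation}
  Such a $q$ is unique. Proposition~\ref{prop:restrict} applies to both calls
  below, since their rows do not vanish on the vector whose third entry is $1$
  and whose other entries are $0$.

  \emph{Linear system.}
  Compute a chain basis $(\mB,\vt)$ by calling
  \[
    \Restrict\bigl(\Gamma\times\K[x]_{<n}\times\K[x]_{<1},\
    [\,0\;\;1\;\;{-M}\;\;{-v}\,]\bigr).
  \]
  It describes the space of all $(u,T(u),q,c)$ with $T(u)-Mq-cv=0$. If some
  column of $\mB$ has last entry $c\ne0$, then $c^{-1}[u]_\mY$ solves the system
  by \eqref{eq:final}, where $u$ is the first entry of that column. Otherwise
  the last row of $\mB$ is zero. Then no vector of the space has $c=1$, and by
  \eqref{eq:final} the system has no solution.

  \emph{Nullspace and rank.}
  The call
  \[
    \Restrict\bigl(\Gamma\times\K[x]_{<n},\ [\,0\;\;1\;\;{-M}\,]\bigr)
  \]
  returns $\ell\le(\alpha+1)+1-1=\alpha+1$ chains for the space of all
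  $(u,T(u),q)$ with $T(u)=Mq$. Projection on the first entry is injective on
  this space. By \eqref{eq:final} with $c=0$, it yields a chain basis
  $([\,p_1\;\cdots\;p_\ell\,],(t_1,\ldots,t_\ell))$ of
  $\{u\in\K[x]_{<n}\mid\mA[u]_\mY=0\}$. Let $\rho=t_1+\cdots+t_\ell$, and let
  $\mK\in\K^{n\times\rho}$ have the columns
  \[
    [p_1]_\mY,\ [xp_1]_\mY,\ \ldots,\ [x^{t_1-1}p_1]_\mY,\quad\ldots,\quad
    [p_\ell]_\mY,\ [xp_\ell]_\mY,\ \ldots,\ [x^{t_\ell-1}p_\ell]_\mY.
  \]
  They form a basis of the nullspace of $\mA$, which is empty if $\ell=0$. In
  particular, $\mA$ has rank $n-\rho$.

  \emph{Generator.}
  The operator $\mK\mapsto\mK-\mY\mK\mZ_\rho^\trsp$ is Toeplitz-like in the
  first two cases and Vandermonde-like in the third. It subtracts from each
  column of $\mK$, except the first, $\mY$ times the preceding column. By
  \eqref{eq:shift}, the result is zero except possibly at the start of a chain.
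  The $i$th chain starts at index $\kappa_i=1+t_1+\cdots+t_{i-1}$, where the
  result is $[p_i-x^{t_{i-1}}p_{i-1}]_\mY$, with $p_0=0$ and $t_0=0$. Let
  $\mG'\in\K^{n\times\ell}$ consist of these $\ell$ vectors, and let
  $\mH'\in\K^{\rho\times\ell}$ consist of the unit vectors of indices
  $\kappa_1,\ldots,\kappa_\ell$. Then
  $\mK-\mY\mK\mZ_\rho^\trsp=\mG'(\mH')^\trsp$, so $(\mG',\mH')$ is a generator
  for $\mK$ of length at most $\alpha+1$.

  \emph{Cost.}
  Computing $\Gamma$ costs $O(\alpha^{\omega-1}\M(d)\log(d))$. So do the two
  calls above, whose inputs have at most $\alpha+3$ chains. The matrix $\mK$ is
  never formed. The remaining work is that of Lemma~\ref{lem:polyform} and
  $O(\alpha)$ conversions between vectors and polynomials of degree at most
  $d$, for a total of $O(\alpha\M(d)\log(d))$.
\end{proof}

\end{document}
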